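# A Vector-valued Variational Principle without Semi-continuity for Cones with Empty Interior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finet, Quarta and Troestler proved that an order lower semi-continuous, bounded below function with values in an ordered Banach space acquires a strong efficient solution under a dense set of perturbations. We show that no semi-continuity is needed when the ordering cone has empty interior, provided the perturbations are almost bounded below and include bumps in a majorizing set of directions. The solutions can then be prescribed: outside a σ-porous set of perturbations, all points of a given countable set are strong efficient solutions. Among cones with dense linear span, empty interior is also necessary for such a principle. For arbitrary cones and order lower semi-continuous functions, we weaken the hypotheses of the original theorem and show that its exceptional set is σ-porous.

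*Mathematics Subject Classification:* 46B20, 46B40, 49J45, 90C29.

*Keywords and phrases:* Deville-Godefroy-Zizler principle, vector optimization, cone with empty interior, well-posedness, σ-porous set.

## Introduction

Let $f$ be a bounded below function on a Banach space $X$. A perturbed minimization principle provides a small function $g$, in a given class $Z$, for which $f+g$ has a minimizer. For lower semi-continuous real functions, the basic results are those of Ekeland [10], Borwein and Preiss [4], and Deville, Godefroy and Zizler [7]. In the setting of [7], Deville and Revalski [8] showed that the unsuitable perturbations form a σ-porous set.

Suppose now that $f$ takes its values in a Banach space $Y$ ordered by a cone $K$. After work of Deville and Finet [6] and of Finet [11], Finet, Quarta and Troestler [12, Theorem 27] proved the following. If $f$ is bounded below and order lower semi-continuous, then $f+g$ has a strong efficient solution for a dense set of $g\in Z$. Later vector principles of Ekeland or Borwein-Preiss type [1, 2, 3, 14] also rest on some form of lower semi-continuity. Generic results were obtained by Zaslavski [18] when closed bounded subsets of the domain are compact, and by Rocca [15] for cone-convex lower semi-continuous functions when $\operatorname{int}K\ne\varnothing$.

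The natural cones of $c_0$, $\ell^p$, $\mathrm L^p(0,1)$ $(p<\infty)$ and $\mathcal C_0(\mathbb R)$ have no interior points. This is usually an obstacle, for instance in multiplier rules [9]. We show that it makes semi-continuity superfluous, as soon as the perturbations are almost bounded below and contain bumps in enough directions. The function $f$ may then be any bounded below function, countably many solutions may be chosen in advance, and the exceptional perturbations form a σ-porous set (Theorem 12(A)). We know of no earlier principle of this kind. The second half of the theorem applies to every cone and keeps order lower semi-continuity. It contains the theorem of [12], with σ-porosity of the exceptional set in place of density (Theorem 12(B)).

Section 1 fixes the terminology and contains a lemma on σ-porous sets.

In section 2 we study the condition that replaces both hypotheses on $f$: the set $f(X)+K$ is porous. It holds for all bounded below functions exactly when $\operatorname{int}K=\varnothing$ (Proposition 5).

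Section 3 contains the two perturbation arguments (Proposition 10 and Lemma 11).

Section 4 is devoted to the principle and its consequences. For separable spaces, Corollary 15 gives conditions under which almost every point of $X$, or even every point, is a solution. If $X$ has a smooth Lipschitz bump and $K-K$ is dense, the smooth principle holds for all bounded below functions if and only if $\operatorname{int}K=\varnothing$ (Corollary 16). For $Y=\mathcal C_0(\mathbb R)$ and separable $X$, even the bump is unnecessary (Corollary 17). We end by testing the hypotheses. In particular, the theorem of [12] fails for quasi lower semi-continuous functions, which answers the general form of a question in [12, Remark 29] (Remark 19).

## 1 Preliminaries and notation

The spaces $X\neq\{0\}$ and $Y$ are real Banach spaces, $K\ne\{0\}$ is a closed convex pointed cone in $Y$, and $y\le z$ means $z-y\in K$. Balls $\mathrm B(x,r)$ are open. The cone of continuous linear functionals that are non-negative on $K$ is denoted by $K^*$. We put
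$$p(y):=d(y,-K).$$
The function $p$ is sublinear and non-decreasing, satisfies $p\le\|\cdot\|$, and vanishes exactly on $-K$. We have $p(y)<\rho$ if and only if $y\le\xi$ for some $\xi$ with $\|\xi\|<\rho$. If $\ell\in K^*$ has norm one, then $\ell\le p$.

An *upper set* is a non-empty set $C\subset Y$ with $C+K=C$. Since $p(c-w)=d(w,c+K)$, an upper set satisfies
$$d(w,C)=\inf_{c\in C}p(c-w),\qquad d(w,C)\le d(w',C)+p(w'-w).\tag{1}$$

We use the following terms of [12]. A function $f:X\to Y$ is

- *bounded below* if $f(X)\subset a+K$ for some $a\in Y$;
- *quasi lower semi-continuous* (q-lsc) if all the sets $\{x:f(x)\le y\}$ are closed;
- *order lower semi-continuous* (o-lsc) if $p(f(x)-f(x_n))\to0$ whenever $x_n\to x$ and there is a non-increasing sequence $(w_n)$ with $\|w_n-f(x_n)\|\to0$.

A point $s$ is an *efficient solution* of $\varphi:X\to Y$ if $\varphi(x)\le\varphi(s)$ only for $x=s$. It is a *strong efficient solution* if, in addition, $\varphi(x_n)\to\varphi(s)$ implies $x_n\to s$. Our positive results concern the more demanding notion proposed in [12, Remark 30]; compare also [5].

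**Definition 1.** We denote by $\operatorname{Sol}(\varphi)$ the set of all $s\in X$ such that, for every sequence $(x_n)$,
$$p\big(\varphi(x_n)-\varphi(s)\big)\to0\quad\Longrightarrow\quad x_n\to s .$$

Every point of $\operatorname{Sol}(\varphi)$ is a strong efficient solution.

**Definition 2.** A subset $P$ of a metric space $M$ is *porous*, with constant $\lambda\in(0,1]$, if for all $z\in M$ and $t\in(0,\lambda]$ there is $z'\in M$ with $d(z,z')\le t$ and $\mathrm B(z',\lambda t)\cap P=\varnothing$. A countable union of porous sets is *σ-porous*.

This is the uniform notion used in [8]. The constant can always be decreased. At the cost of halving it, one need only check the condition for $z\in P$: either $\mathrm B(z,t/2)$ misses $P$, or we apply the condition with $t/2$ at a point of $P\cap \mathrm B(z,t/2)$. Porous sets are nowhere dense. So, if $M$ is complete, the complement of a σ-porous set contains a dense $G_\delta$.

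The next lemma is a form of the known local character of σ-porosity (see the survey [17]).

**Lemma 3.** *Let $A\subset M$, $\delta>0$, and let $\theta$ be a map on $A$ such that $\theta(z)=\theta(z')$ whenever $d(z,z')<\delta$. If every fibre of $\theta$ is σ-porous in $M$, so is $A$.*

PROOF. Write $\theta^{-1}(y)=\bigcup_{j\ge1}P_{y,j}$, where $P_{y,j}$ is porous with constant $1/j$ and may be empty. Let $z\in P_{y,j}$ and $0<t\le\min\{1/j,\delta/2\}$. The ball $\mathrm B(z',t/j)$ given by Definition 2 lies in $\mathrm B(z,\delta)$, so it misses all the other fibres as well as $P_{y,j}$. Hence $\bigcup_yP_{y,j}$ is porous for each $j$. □

## 2 Upper sets without interior points

It is observed in [12, Examples 28] that the bounded below Lipschitz functions need not form a complete cone. We therefore use a one-sided version of the almost order bounded sets of Banach lattice theory.

**Definition 4.** A set $A\subset Y$ is *almost bounded below* if, for every $\eta>0$, there is $a\in Y$ with $p(a-y)\le\eta$ for all $y\in A$. It is *almost bounded above* if $-A$ is almost bounded below. A function has one of these properties if its range does.

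The almost bounded below functions form a convex cone which contains the bounded below functions and is closed under uniform limits.

If $K-K$ is dense in $Y$, every relatively compact set is almost bounded above and below. Indeed, cover it by finitely many balls $\mathrm B(k_i-k_i',\eta)$ with $k_i,k_i'\in K$, and use the bounds $\sum k_i$ and $-\sum k_i'$.

**Proposition 5.** *The cone $K$ has empty interior if and only if $A+K$ is porous in $Y$ for every almost bounded below set $A$.*

PROOF. For the "if" part take $A=\{0\}$. Conversely, let $\operatorname{int}K=\varnothing$, $u\in Y$ and $t>0$. Choose $a$ with $p(a-y)\le t/4$ for all $y\in A$, hence for all $y\in A+K$.

There is $w_0$ with $\|w_0\|<t/4$ and $u-a-w_0\notin K$. Separating this point from $K$ gives $\ell\in K^*$ of norm one with $\ell(u-a)<t/4$. Take $w$ with $\|w\|\le t$ and $\ell(w)\ge3t/4$. For $y\in A+K$,
$$\|y-(u-w)\|\ge\ell(y-a)-\ell(u-a)+\ell(w)\ge t/4.\qquad\square$$

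Porosity of $f(X)+K$ does not require a lower bound, even after linear scalarization.

**Example 6.** In $\ell^2$ with its natural order, let $C$ be the upper set of sequences with at most one negative coordinate. It contains the coordinate axes, so no non-zero continuous linear functional is bounded below on $C$. Yet $C$ is porous. Given $u$ and $t$, subtract $t/2$ from two coordinates of $u$ of modulus at most $t/4$. The new point is within $t$ of $u$ and at distance at least $t/4$ from $C$.

The following statement of Ekeland type shows the mechanism of the paper in its simplest form.

**Proposition 7.** *Suppose that $K-K=Y$ and $\operatorname{int}K=\varnothing$. Let $f:X\to Y$ be bounded below and let $s\in X$. For all $e$ in a dense $G_\delta$ subset of $K$ and all $\varepsilon>0$, we have $s\in\operatorname{Sol}(f+\varepsilon\|\cdot-s\|e)$.*

PROOF. Let $f\ge a$ and $u:=f(s)-a\in K$. The closed sets $F_n:=\{e\in K:e\le nu\}$ have empty interior in $K$. Otherwise there would be $e_0\in K$ with $k\le e_0+k\le nu$ for all small $k\in K$. Then $Y=\bigcup_m(mu-K)$, and Baire's theorem would give $\operatorname{int}K\neq\varnothing$.

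For $e\in K\setminus\bigcup_nF_n$, the function $\omega(t):=p(te-u)$ is positive and non-decreasing on $(0,\infty)$. It remains to note that
$$p\big(f(x)+\varepsilon\|x-s\|e-f(s)\big)\ge\omega(\varepsilon\|x-s\|).\qquad\square$$

## 3 Cones of perturbations

A *cone of perturbations* is a convex cone $Z\ni0$ of norm bounded functions from $X$ to $Y$, complete for a norm $\|\cdot\|_Z$ on $Z-Z$, such that:

- (Z1) $\|g\|_\infty\le\|g\|_Z$ for all $g\in Z-Z$;
- (Z2) if $g\in Z$ and $z\in X$, then $g(\cdot-z)$ belongs to $Z$ and has the same norm as $g$;
- (Z3) if $g\in Z$ and $\alpha>0$, then $g(\alpha\,\cdot)\in Z$.

Its members need not be continuous.

In [12], (Z1) is written only for $g\in Z$. If it is known only there, one can pass to the norm $\inf\{\|g_1\|_Z+\|g_2\|_Z:g=g_1-g_2,\ g_i\in Z\}$. This norm satisfies (Z1), agrees with the old one on $Z$, keeps $Z$ complete and gives a finer topology. The density theorem of [12] is thus covered under either reading.

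We fix a bounded continuous function $b:X\to\mathbb R$ with $b(0)=1$ and $b(x)=0$ for $\|x\|\ge R$. For $r>0$, the function $b_r(x):=b(Rx/r)$ vanishes for $\|x\|\geq r$. We put
$$E:=\{v\in Y:-bv\in Z\},\qquad E_r:=\{v\in E:\|b_rv\|_Z\le1\}.$$
The set $E$ of *bump directions* is a convex cone. Each $E_r$ is convex, contains $0$, and lies in the closed unit ball by (Z1).

The hypothesis made in [12] is that $E\cap K\ne\{0\}$. We shall also consider the condition $E-K=Y$, which says that every vector is majorized by a bump direction. It holds, for instance, when $E$ meets $\operatorname{int}K$, when $K\subset E$ and $K-K=Y$, or when $E=Y$.

**Definition 8.** We say that $Z$ *escapes* an upper set $C$ if, for every $r>0$, there are $\lambda\in(0,1]$ and $\delta\in(0,r)$ with the following property. For all $u\in Y$ and $t\in(0,\lambda]$, some $h\in Z$ with $\|h\|_Z\le t$ satisfies
$$d\big(u+h(s)-h(x),C\big)\ge\lambda t\qquad\text{whenever }\|s\|\le\delta,\ \|x\|\ge r.\tag{2}$$

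**Lemma 9.** *Let $Z$ be a cone of perturbations with $E-K=Y$. For every $r>0$ there is $c\in(0,1]$ such that, for all upper sets $C$, all $u\in Y$ and all $t>0$,*
$$\sup_{v\in E_r}d(u-tv,C)\ \ge\ \sup_{\|w\|\le ct}d(u-w,C).\tag{3}$$
*Consequently $Z$ escapes every porous upper set.*

PROOF. By (Z3), $E=\bigcup_nnE_r$, so $Y=\bigcup_nn(E_r-K)$. The closure of $E_r-K$ is therefore closed, convex and absorbing. By Baire's theorem it contains the closed ball of some radius $c\in(0,1]$ about $0$. Thus $\inf_{v\in E_r}p(w-tv)=0$ whenever $\|w\|\le ct$. By (1),
$$d(u-w,C)\le d(u-tv,C)+p(w-tv),$$
and (3) follows.

Now let $C$ be porous with constant $\mu$. Put $\lambda:=\mu c/2$ and choose $\delta\in(0,r)$ such that $|b_r(s)-1|\le\mu c/4$ for $\|s\|\le\delta$. If $t\le\lambda$, then $ct\le\mu$, so the right side of (3) is at least $\mu ct$. Take $v\in E_r$ with $d(u-tv,C)\ge3\mu ct/4$ and put $h:=-tb_rv$. For $s$ and $x$ as in (2), the point $u+h(s)-h(x)=u-tb_r(s)v$ is within $\mu ct/4$ of $u-tv$. This gives (2). □

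Given $f$ and $Z$, call a set $S\subset X$ *admissible* if it is separable and is a countable union of sets $S_k$ such that $(f+g)(S_k)$ is almost bounded above for all $k$ and all $g\in Z$. Countable sets are always admissible.

**Proposition 10.** *Let $Z$ be a cone of almost bounded below perturbations which escapes an upper set $C$. Let $f:X\to C$ be any function and let $S$ be admissible. Then $\{g\in Z:S\not\subset\operatorname{Sol}(f+g)\}$ is σ-porous in $Z$.*

PROOF. Fix $k$ and $r\in\{1,1/2,1/3,\dots\}$, and let $\lambda,\delta$ be as in Definition 8. Cover $S_k$ by countably many balls $\mathrm B(z,\delta)$ with $z\in S_k$. For each of these centres put
$$m(g):=\inf\big\{p\big((f+g)(x)-(f+g)(s)\big):\ s\in S_k\cap\mathrm B(z,\delta),\ \|x-z\|\ge r\big\}.$$
By (Z1), $|m(g)-m(g')|\le2\|g-g'\|_Z$. We claim that $\{m=0\}$ is porous.

Let $g\in Z$, $\varphi:=f+g$ and $0<t\le\lambda$. Choose $a,u\in Y$ such that
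$$p(a-g(x))\le\lambda t/4\quad(x\in X),\qquad p(\varphi(s)-u)\le\lambda t/4\quad(s\in S_k).$$
Apply Definition 8 to $u-a$, and let $h$ be the resulting function translated to $z$. For $s$ and $x$ as in the definition of $m$, we get from (1), (2) and $f(x)\in C$ that
$$\begin{aligned}\lambda t&\le p\big(f(x)+a+h(x)-u-h(s)\big)\\&\le p\big((\varphi+h)(x)-(\varphi+h)(s)\big)+p(a-g(x))+p(\varphi(s)-u).\end{aligned}$$
Hence $m(g+h)\ge\lambda t/2$, and $m>0$ on $\mathrm B(g+h,\lambda t/4)$. Since $\|h\|_Z\le t$, the claim is proved.

Let $g$ lie outside the countably many sets $\{m=0\}$ obtained from all $k,r,z$. Let $s\in S_k$ and suppose that $p(\varphi(x_n)-\varphi(s))\to0$. For each $r$, choose one of the corresponding centres $z$ with $s\in\mathrm B(z,\delta)$. Since $m(g)>0$, we have $\|x_n-z\|<r$, hence $\|x_n-s\|<2r$, for large $n$. So $x_n\to s$. □

We now prepare the case of an arbitrary cone. Fix $f:X\to Y$. For $g\in Z$ and a pair $\kappa=(y,\rho)\in Y\times(0,\infty)$, consider the section
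$$\Sigma(g,\kappa):=\{x\in X:p((f+g)(x)-y)<\rho\}.$$
We write $(y',\rho')\prec(y,\rho)$ if
$$\rho'\le\rho/2\quad\text{and}\quad p(y'-y)<\rho-\rho'.$$
Clearly $\kappa'\prec\kappa$ implies $\Sigma(g,\kappa')\subset\Sigma(g,\kappa)$. For $n\ge1$, let $V_n(\kappa)$ be the interior in $Z$ of the set of those $g$ for which
$$(f+g)(X)\cap\mathrm B(y,\rho)\ne\varnothing\quad\text{and}\quad\operatorname{diam}\Sigma(g,\kappa)\le1/n.$$

**Lemma 11.** *Let $Z$ be a cone of perturbations. Suppose that $e\in E\cap K$, $\ell\in K^*$, $\ell(e)>0$, and $\ell\circ f$ is bounded below. For every $y\in Y$ there is a σ-porous set $N(y)\subset Z$ with the following property. If $g\notin N(y)$, $\kappa=(y,\rho)$, $\Sigma(g,\kappa)\neq\varnothing$ and $n\ge1$, then $g\in V_n(\kappa')$ for some $\kappa'\prec\kappa$.*

PROOF. We may assume $\|\ell\|=1$. For an integer $M\ge1$ put
$$\Psi(w):=\ell(w)+Mp(w-y),\qquad\psi_g:=\Psi\circ(f+g).$$
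Each $\psi_g$ is bounded below, and
$$\Psi(w')-\Psi(w)\le(M+1)p(w'-w),\qquad\Psi(w-\tau e)\le\Psi(w)-\tau\ell(e)\quad(\tau\ge0).\tag{4}$$
For $r>0$, let $P(M,r)$ be the set of $g\in Z$ for which no $z\in X$ satisfies
$$\psi_g(z)<\inf_{\|x-z\|\ge r}\psi_g(x).\tag{5}$$

The argument of [8] shows that $P(M,r)$ is porous. Put $\nu:=\|b_re\|_Z$ and $\alpha:=\ell(e)/\nu$. Given $g$ and $t>0$, choose $z$ with $\psi_g(z)<\inf\psi_g+\alpha t/2$, and let $h:=-(t/\nu)b_r(\cdot-z)e$. Then $h\in Z$ and $\|h\|_Z=t$. If $\|g'-g-h\|_Z<\alpha t/(4M+4)$, then (4) gives
$$\psi_{g'}(z)<\inf\psi_g-\alpha t/4\le\inf_{\|x-z\|\ge r}\psi_{g'}(x).$$
So $g'\notin P(M,r)$, as required.

Put $N(y):=\bigcup_{M,n}P(M,1/(2n))$. Let $g,\kappa,n$ be as in the statement, $\varphi:=f+g$, $r:=1/(2n)$ and $x_0\in\Sigma(g,\kappa)$. Choose $M$ so large that
$$p(\varphi(x_0)-y)+\frac{\ell(\varphi(x_0))-\inf\ell\circ\varphi}{M}<\rho.$$
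Then $\psi_g(x)\le\psi_g(x_0)$ implies $x\in\Sigma(g,\kappa)$.

Take $z$ satisfying (5). Let $x'$ minimize $\psi_g$ on $\{z,x_0\}$ and put $y':=\varphi(x')$. Then $p(y'-y)<\rho$. By (4) and (5), there is $\gamma>0$ with $p(\varphi(x)-y')\ge\gamma$ whenever $\|x-z\|\ge r$. Choose $\rho'\in(0,\gamma/2]$ so small that $\kappa':=(y',\rho')\prec\kappa$. If $\|g'-g\|_Z<\rho'$, then $(f+g')(x')\in\mathrm B(y',\rho')$ and
$$\Sigma(g',\kappa')\subset\Sigma\big(g,(y',2\rho')\big)\subset\mathrm B(z,r).$$
Hence $g\in V_n(\kappa')$. □

## 4 The perturbed minimization principle

**Theorem 12.** *Let $Z$ be a cone of perturbations, $E$ its set of bump directions, and $f:X\to Y$ a function.*

**(A)** *Assume that the members of $Z$ are almost bounded below and that $E-K=Y$. Assume that $f(X)+K$ is porous in $Y$; this holds for every bounded below $f$ when $\operatorname{int}K=\varnothing$. Let $S\subset X$ be countable or, more generally, admissible. Then, for all $g$ outside a σ-porous subset of $Z$,*
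$$S\subset\operatorname{Sol}(f+g).$$

**(B)** *Assume that the members of $Z$ are continuous, that $f$ is o-lsc, and that there are $e\in E\cap K$ and $\ell\in K^*$ such that $\ell(e)>0$ and $\ell\circ f$ is bounded below. Let $T\subset Y$ be separable. Then, for all $g$ outside a σ-porous subset of $Z$, the function $\varphi=f+g$ satisfies $\operatorname{Sol}(\varphi)\ne\varnothing$ and*
$$d\big(y,\varphi(\operatorname{Sol}(\varphi))+K\big)=d\big(y,\varphi(X)+K\big)\qquad\text{for all }y\in T.\tag{6}$$

*In both cases, the perturbations $g$ for which $f+g$ has no strong efficient solution form a σ-porous set.*

**Examples 13.** Let β be a bornology on $X$, for instance the Gâteaux or the Fréchet one, and suppose that $b$ is Lipschitz and β-differentiable. The bounded Lipschitz β-differentiable maps $g:X\to Y$ form a Banach space for the norm $\|g\|_\infty+\operatorname{Lip}(g)$. This space satisfies (Z1)–(Z3) and can be used in (B).

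Its almost bounded below members form a closed cone $Z_\beta$. If $K-K$ is dense, then $Z_\beta$ contains the closed subspace of maps with relatively compact range. Both have $E=Y$ and can be used in (A).

If $Y$ is a Banach lattice, one may also take the sums $\sum\gamma_nv_n$, where $v_n\in Y$, the $\gamma_n$ are real β-differentiable functions, and
$$\sum(\|\gamma_n\|_\infty+\operatorname{Lip}\gamma_n)\|v_n\|<\infty .$$
The norm is the infimum of these sums. This Banach space consists of order bounded functions, satisfies all the hypotheses of [12], and has $E=Y$.

Omitting differentiability gives examples on every Banach space $X$.

**Remark 14.** Part (B) contains [12, Theorem 27]. Indeed, if $e\in K\setminus\{0\}$, then $-e\notin K$, so some $\ell\in K^*$ has $\ell(e)>0$; and $\ell\circ f$ is bounded below whenever $f$ is. In (B) the perturbations need no lower bound, and $f$ needs only one scalar lower bound. If $Y$ is separable, we may take $T=Y$. Then (6) says that each value of $f+g$ is dominated, up to an arbitrarily small error, by its value at a solution.

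PROOF OF THEOREM 12.

(i) Part (A) follows from Lemma 9 and Proposition 10 with $C=f(X)+K$. The assertion about bounded below functions is Proposition 5. We turn to (B).

(ii) Well-order the set of pairs $Y\times(0,\infty)$ and fix a pair $\kappa_0=(y_0,\rho_0)$. For each $g\in Z$ with $\Sigma(g,\kappa_0)\neq\varnothing$, define pairs $\kappa_n(g)=(y_n(g),\rho_n(g))$ as follows. Put $\kappa_0(g):=\kappa_0$. For $n\geq1$, let $\kappa_n(g)$ be the first pair $\kappa$ in the well-ordering such that
$$\kappa\prec\kappa_{n-1}(g)\quad\text{and}\quad g\in V_n(\kappa).$$
If there is no such pair, the construction stops. Choosing the first index is a device borrowed from proofs of the paracompactness of metric spaces [16]. It allows us to avoid any separability assumption on $X$, $Y$ or $Z$.

(iii) We show that the construction stops only for a σ-porous set of $g$. For $n\ge0$ and $k\ge1$, let $A_{n,k}$ be the set of $g$ such that $\kappa_n(g)$ is the last pair defined and
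$$\mathrm B(g,1/k)\subset V_j(\kappa_j(g))\qquad(1\le j\le n),$$
the ball being taken in $Z$. The sets $V_j(\kappa)$ are open, so each $g$ for which the construction stops lies in some $A_{n,k}$.

Let $g,g'\in A_{n,k}$ with $\|g-g'\|_Z<1/k$. Suppose that $\kappa_{j-1}(g)=\kappa_{j-1}(g')$, where $1\le j\le n$. Since $g'\in V_j(\kappa_j(g))$, the pair $\kappa_j(g)$ is a candidate in the definition of $\kappa_j(g')$. The same holds with $g$ and $g'$ exchanged, so $\kappa_j(g)=\kappa_j(g')$. By induction, $y_n(g)=y_n(g')$.

If $g\in A_{n,k}$, then $\Sigma(g,\kappa_n(g))\ne\varnothing$ and $\kappa_{n+1}(g)$ is undefined. Lemma 11 gives $g\in N(y_n(g))$. Lemma 3, applied to the map $g\mapsto y_n(g)$, now shows that $A_{n,k}$ is σ-porous.

(iv) Suppose that the construction does not stop for $g$. Write $\varphi=f+g$, $\kappa_n(g)=(y_n,\rho_n)$ and $\Sigma_n=\Sigma(g,\kappa_n(g))$. For $n\ge1$ choose $x_n$ with $\|\varphi(x_n)-y_n\|<\rho_n$. Then $x_n\in\Sigma_n$. These sets decrease and $\operatorname{diam}\Sigma_n\le1/n$, so $(x_n)$ converges to some $\tilde x$.

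Since $p(y_{n+1}-y_n)<\rho_n$, there is $\xi_n$ with $y_{n+1}\le y_n+\xi_n$ and $\|\xi_n\|<\rho_n\le2^{-n}\rho_0$. As in [12], we add the tails of this series. The sequence
$$w_n:=y_n+\sum_{j\ge n}\xi_j-g(\tilde x)$$
is non-increasing, and $w_n-f(x_n)\to0$ because $g$ is continuous. As $f$ is o-lsc, $p(f(\tilde x)-f(x_n))\to0$. Hence $p(\varphi(\tilde x)-y_n)\to0$. By subadditivity, for every $n\ge0$,
$$p(\varphi(\tilde x)-y_n)\le\sum_{j\ge n}p(y_{j+1}-y_j)<\sum_{j\ge n}(\rho_j-\rho_{j+1})=\rho_n.\tag{7}$$
In particular $\tilde x\in\Sigma_n$ for all $n\geq 0$.

(v) Suppose that $p(\varphi(u_m)-\varphi(\tilde x))\to0$, and fix $n\ge1$. Since (7) is strict, $u_m\in\Sigma_n$ for large $m$, and then $\|u_m-\tilde x\|\le1/n$. Thus $\tilde x\in\operatorname{Sol}(\varphi)\cap\Sigma(g,\kappa_0)$.

(vi) Let $D$ be a countable dense subset of $T\cup\{0\}$. Apply (ii)–(v) to all pairs $\kappa_0=(y,\rho)$ with $y\in D$ and $\rho>0$ rational. Outside one σ-porous set of $g$, each of the sections $\Sigma(g,\kappa_0)$ which is non-empty meets $\operatorname{Sol}(\varphi)$. Such a section is non-empty as soon as $\rho>d(y,\varphi(X)+K)$. Hence $\operatorname{Sol}(\varphi)\neq\varnothing$ and (6) holds on $D$. Both sides of (6) are continuous in $y$, so it holds on $T$. □

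We now draw some consequences of part (A). The first concerns the size of the set of solutions.

**Corollary 15.** *Under the hypotheses of Theorem 12(A), suppose that $X$ and $Y$ are separable, that $K-K$ is dense and that the members of $Z$ are continuous. Let $\mu$ be a finite Borel measure on $X$. For all $g$ outside a σ-porous set, $\varphi=f+g$ has the following properties.*

(a) *The set $\{(s,\varphi(s)):s\in\operatorname{Sol}(\varphi)\}$ is dense in the graph of $\varphi$.*

(b) *If $f$ is Borel, then $\operatorname{Sol}(\varphi)$ contains a dense $G_\delta$ subset of $X$ and a set of full $\mu$-measure.*

(c) *If $f$ and all members of $Z$ are almost bounded above, then $\operatorname{Sol}(\varphi)=X$.*

PROOF. For (a), take a countable $S$ such that the graph of $f|_S$ is dense in that of $f$, and use the continuity of $g$. In case (c), $X$ itself is admissible.

In case (b), there are a dense $G_\delta$ set $G$ and compact sets $S_k$ with $\mu(X\setminus\bigcup S_k)=0$ such that $f|_G$ and all $f|_{S_k}$ are continuous [13, 8.38 and 17.12]. The sets $(f+g)(S_k)$ are compact, hence almost bounded above. So the union $S$ of the $S_k$ and of a countable dense subset of $G$ is admissible.

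Suppose that $S\subset\operatorname{Sol}(\varphi)$. For each $n$, the points $s\in G$ such that $\operatorname{diam}\Sigma(g,(\varphi(s),\rho))\le1/n$ for some $\rho>0$ form a relatively open subset of $G$, since $\varphi|_G$ is continuous. The intersection of these sets is $G\cap\operatorname{Sol}(\varphi)$, which is therefore a dense $G_\delta$. □

In the next statement, the density of $K-K$ is only a normalization. After subtraction of a constant, a bounded below function takes its values in the closed span of $K$.

**Corollary 16 (Smooth principle for arbitrary functions).** *Suppose that $X$ has a Lipschitz β-differentiable bump function and that $K-K$ is dense in $Y$. The following are equivalent.*

(a) *The cone $K$ has empty interior.*

(b) *For every bounded below $f:X\to Y$ and every countable $S\subset X$, the set of $g\in Z_\beta$ with $S\not\subset\operatorname{Sol}(f+g)$ is σ-porous.*

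(c) *For every bounded below $f:X\to Y$ there is a continuous $g:X\to Y$ such that $f+g$ has an efficient solution.*

PROOF. Theorem 12(A) and Examples 13 give (a)⇒(b). The completeness of $Z_\beta$ gives (b)⇒(c).

Suppose that $u\in\operatorname{int}K$. We use a function of the kind appearing in [12, Remark 33]. Fix $x^*\in X^*\setminus\{0\}$. Put $\phi(x):=1/q$ if $x^*(x)$ is rational with least positive denominator $q$, and $\phi(x):=1$ otherwise. Let $f:=\phi u\geq 0$, let $g$ be continuous and let $s\in X$. On some neighborhood of $s$ we have $g(x)-g(s)\le\phi(s)u/2$. This neighborhood contains a point $x$ with $\phi(x)<\phi(s)/2$. Then $x\neq s$ and $(f+g)(x)\le(f+g)(s)$. So (c) fails. □

For real functions, a $\mathcal C^1$ principle with strong minima forces $X$ to have a $\mathcal C^1$ bump: apply it to $f=0$ and compose $g$ with a cut-off function. It therefore fails on $\ell^1$. In the vector-valued case this restriction can disappear as well.

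**Corollary 17.** *Let $X$ be any separable Banach space, let $Y=\mathcal C_0(\mathbb R)$ with the pointwise order, and let $k\ge1$. Let $Z$ be the cone of almost bounded below $\mathcal C^k$ maps $g:X\to Y$ with $\|g\|_Z:=\sum_{j=0}^k\|D^jg\|_\infty<\infty$. If $f:X\to Y$ is bounded below and $S\subset X$ is countable, then $S\subset\operatorname{Sol}(f+g)$ for all $g$ outside a σ-porous subset of $Z$.*

PROOF. Let $f\ge a$. Since $Z$ is a cone of perturbations, it suffices by Proposition 10 to show that $Z$ escapes $a+K$. Fix $r>0$ and choose:

- a linear isometric embedding $J:X\to\mathcal C[0,1]$, given by the Banach-Mazur theorem;
- a $\mathcal C^\infty$ function $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $[-r/2,r/2]$ and to $1$ outside $(-r,r)$.

Let $L_N:\mathcal C[0,1]\to Y$ be the positive linear isometry which shifts a function to $[N,N+1]$ and extends it affinely on the two adjacent unit intervals, with value $0$ outside $(N-1,N+2)$. Put $h_N(x):=L_N(\vartheta\circ Jx)\ge0$.

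The map $w\mapsto\vartheta\circ w$ is $\mathcal C^\infty$ on $\mathcal C[0,1]$, and its $j$-th derivative is bounded by $\|\vartheta^{(j)}\|_\infty$. So $h_N\in Z$, and $M:=\|h_N\|_Z\geq1$ does not depend on $N$. If $\|s\|\le r/2$, then $h_N(s)=0$. If $\|x\|\ge r$, then $h_N(x)$ takes the value $1$ somewhere in $[N,N+1]$.

Given $u\in Y$ and $t>0$, choose $N$ with $|u-a|\le t/(2M)$ on $[N,N+1]$, and put $h:=th_N/M$. For $s$ and $x$ as above, $u-a+h(s)-h(x)$ takes a value at most $-t/(2M)$. This proves (2) with $\delta=r/2$ and $\lambda=1/(2M)$. □

We finish by testing the hypotheses of Theorem 12(A). If the perturbations are bounded below and one asks only for a residual set, porosity of the range can be relaxed to nowhere density. For separable $Y$, this identifies exactly the closed upper sets that can serve as ranges.

**Proposition 18.** *Let $C\subset Y$ be a closed upper set.*

(a) *Suppose that $\operatorname{int}C=\varnothing$ and that $Z$ is a cone of bounded below perturbations with $E-K=Y$. For every $f:X\to C$ and every countable $S\subset X$, the set $\{g\in Z:S\subset\operatorname{Sol}(f+g)\}$ is a dense $G_\delta$.*

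(b) *Suppose that $\operatorname{int}C\ne\varnothing$ and that $Y$ is separable. There is $f:X\to C$ such that $f+g$ has no strong efficient solution for any continuous $g$.*

PROOF. (a) For $s\in S$ and $r=1/n$ put
$$m(g):=\inf_{\|x-s\|\ge r}p\big((f+g)(x)-(f+g)(s)\big).$$
The set in question is the intersection of the open sets $\{m>0\}$, so we need only show that each is dense. Let $g\in Z$, $g\ge a$, $t>0$ and $u:=(f+g)(s)-a$. The right side of (3) is positive, so $d(u-tv,C)>0$ for some $v\in E_r$. The function $h:=-tb_r(\cdot-s)v\in Z$ has norm at most $t$. By (1) and the monotonicity of $p$, we have $m(g+h)\ge d(u-tv,C)>0$.

(b) Partition $\mathbb R$ into a sequence of dense sets. Their preimages $D_j$ under a non-zero continuous linear functional partition $X$ into dense sets. Let $(c_j)$ be a dense sequence in $\operatorname{int}C$, and put $f:=c_j$ on $D_j$. Given a continuous $g$ and $s\in X$, choose $z\ne s$ so close to $s$ that $w:=f(s)+g(s)-g(z)\in\operatorname{int}C$. There are $x_n\to z$ with $f(x_n)\to w$. Then $(f+g)(x_n)\to(f+g)(s)$, but $x_n\not\to s$. □

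**Remark 19.** In (A), the condition $E-K=Y$ cannot be replaced by the existence of one bump direction, even if $f$ is q-lsc and the perturbations are continuous.

Take $X=\mathbb R$, $Y=\mathbb R\times\mathrm L^2(0,1)$ and $K=\mathbb R_+\times Q$, where $Q$ is the closed cone of non-negative non-decreasing functions. Then $\operatorname{int}K=\varnothing$. Let $e=(1,0)$, and let $Z$ consist of the maps $\gamma e$ with $\gamma$ real, bounded and Lipschitz, normed by $\|\gamma\|_\infty+\operatorname{Lip}\gamma$. This cone satisfies all the hypotheses of [12, Theorem 27].

Choose $\phi:\mathbb R\to(0,1)$ and an injective $\theta:\mathbb R\to(1/4,3/4)$ such that the graph of $(\phi,\theta)$ is dense in $\mathbb R\times(0,1)\times(1/4,3/4)$. To do so, pick successively, in each member of a countable base, a point whose first and third coordinates are rationals not used before. On the remaining points of $\mathbb R$, let $\phi=1/2$ and let $\theta$ be injective with irrational values. Put
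$$f(x):=\big(\phi(x),\chi_{[\theta(x),1)}\big)\ge0.$$
If $f(x)\le(c,w)$, then $w$ is non-decreasing and jumps by at least $1$ at $\theta(x)$. There are only finitely many such jumps in $(1/4,3/4)$. So the sublevel sets of $f$ are finite, and $f$ is q-lsc.

Given $\gamma$ and $s$, choose $z\neq s$ with $\sigma:=\phi(s)+\gamma(s)-\gamma(z)\in(0,1)$. Take $x_n\to z$ with $\phi(x_n)\to\sigma$ and $\theta(x_n)\to\theta(s)$. Then $(f+\gamma e)(x_n)\to(f+\gamma e)(s)$. Hence no perturbation in $Z$ produces a strong efficient solution.

Thus the theorem of [12] does not extend, with its own hypotheses on $Z$, to q-lsc functions and q-lsc perturbations. By Theorem 12(A), it does extend when $\operatorname{int}K=\varnothing$ and $E-K=Y$. We do not settle the case of discontinuous q-lsc perturbations for cones with non-empty interior.

**Remark 20.** One cannot take $S=X$ in (A) without further assumptions, even for Lipschitz functions between separable spaces. Let $Y=\ell^2$ with its natural order, $X=\ell^2\times\mathbb R$, and $f(y,\tau):=y^+$. If $\operatorname{Lip}(g)<1$, the contraction principle gives $y$ with $y=\big(g(0,1)-g(y,0)\big)^+$. Then
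$$(f+g)(0,1)=g(0,1)\le y+g(y,0)=(f+g)(y,0),$$
so $(y,0)$ is not an efficient solution of $f+g$.

## References

[1] E. M. Bednarczuk and M. Przybyła, *The vector-valued variational principle in Banach spaces ordered by cones with nonempty interiors*, SIAM J. Optim. **18**, 2007, 907–913.

[2] E. M. Bednarczuk and D. Zagrodny, *Vector variational principle*, arXiv:0907.1213, 2009.

[3] E. M. Bednarczuk and D. Zagrodny, *A smooth vector variational principle*, SIAM J. Control Optim. **48**, 2010, 3735–3745.

[4] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303**, 1987, 517–527.

[5] D. Dentcheva and S. Helbig, *On variational principles, level sets, well-posedness, and ε-solutions in vector optimization*, J. Optim. Theory Appl. **89**, 1996, 325–349.

[6] R. Deville and C. Finet, *Vector-valued perturbed minimization principles*, Canadian Math. Soc. Conf. Proc. **27**, 2000, 45–51.

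[7] R. Deville, G. Godefroy and V. Zizler, *A smooth variational principle with applications to Hamilton-Jacobi equations in infinite dimensions*, J. Funct. Anal. **111**, 1993, 197–212.

[8] R. Deville and J. P. Revalski, *Porosity of ill-posed problems*, Proc. Amer. Math. Soc. **128**, 2000, 1117–1124.

[9] M. Durea, J. Dutta and Chr. Tammer, *Lagrange multipliers for ε-Pareto solutions in vector optimization with nonsolid cones in Banach spaces*, J. Optim. Theory Appl. **145**, 2010, 196–211.

[10] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47**, 1974, 324–353.

[11] C. Finet, *Variational principles in partially ordered Banach spaces*, J. Nonlinear Convex Anal. **2**, 2001, 167–174.

[12] C. Finet, L. Quarta and C. Troestler, *Vector-valued variational principles*, Nonlinear Anal. **52**, 2003, 197–218. Statement numbers refer to Preprint #4, Université de Mons-Hainaut, 2001.

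[13] A. S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.

[14] A. Y. Kruger, S. Plubtieng and T. Seangwattana, *Borwein-Preiss vector variational principle*, arXiv:1508.07837, 2015.

[15] M. Rocca, *Genericity of well-posed vector optimization problems*, arXiv:2106.00361, 2021.

[16] M. E. Rudin, *A new proof that metric spaces are paracompact*, Proc. Amer. Math. Soc. **20**, 1969, 603.

[17] L. Zajíček, *On σ-porous sets in abstract spaces*, Abstr. Appl. Anal., 2005, 509–534.

[18] A. J. Zaslavski, *A generic result in vector optimization*, J. Inequal. Appl., 2006, Article ID 54027.
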